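# A randomized derivative-free method reaching residual stationarity for nonlinear systems of equations in $\mathcal O(n\epsilon^{-7/6})$ expected evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study derivative-free methods for a system $F(x)=0$ of $n$ equations in $n$ unknowns. Grapiglia and Chorobura introduced a measure $\psi$ of the stationarity of $f=\frac12\|F\|^2$ along the residual direction. For mappings with Lipschitz Jacobian and a bounded level set, they obtained $\psi(x)\le\epsilon$ in $\mathcal O(|\log\epsilon|\epsilon^{-2})$ evaluations. We assume that the Jacobian is Lipschitz continuous and is bounded on the initial level set, with known upper bounds for these constants. We then give a randomized method that returns $x$ with $\psi(x)\le\epsilon$ and $f(x)\le f(x_0)$ after $\mathcal O(\min\{n\epsilon^{-7/6},\epsilon^{-3/2}\})$ evaluations in expectation. For methods whose output must satisfy $\|F(x)\|\le2\|F(x_0)\|$, no exponent below $7/6$ is valid in all dimensions, even if the level set is bounded and Jacobians are available. For such methods, in dimension of order $|\log\epsilon|$, the upper and lower bounds agree up to a power of $|\log\epsilon|$.

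**Keywords** Nonlinear systems of equations · Derivative-free methods · Randomized algorithms · Worst-case complexity · Lower bounds

## 1 Introduction

### 1.1 Motivation and Contributions

Consider the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, but its Jacobian $J$ is unavailable. Spectral residual methods, such as DF-SANE [10], N-DF-SANE [5] and the accelerated variant in [1], approach (1) by reducing a merit function along the directions $\pm F(x)$. For $f(x)=\frac12\|F(x)\|^2$, Grapiglia and Chorobura [8] measured the progress of such methods by
$$\psi(x)=\min\left\{\|F(x)\|,\frac{|\langle\nabla f(x),F(x)\rangle|}{\|F(x)\|}\right\},\tag{2}$$
with $\psi(x)=0$ if $F(x)=0$. They analyzed a class of nonmonotone line search methods whose iterates stay in a level set of $f$. If this set is bounded and $J$ is Lipschitz continuous, the methods reach $\psi(x_k)\le\epsilon$ within $\mathcal O(|\log\epsilon|\epsilon^{-2})$ evaluations [8, Theorem 1 and Remark 4].

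In this work we determine how far the exponent $2$ can be lowered.

* **Upper bound (Theorem 1).** Under weaker assumptions on $F$, a randomized method returns $x$ with $\psi(x)\le\epsilon$ and $f(x)\le f(x_0)$ after
$$\mathcal O\left(\min\left\{n\epsilon^{-7/6},\ \epsilon^{-3/2}\right\}\right)$$
evaluations in expectation. Its output is always correct, and the hidden constant does not depend on $n$.
* **Lower bound (Theorem 2 and Corollary 1).** For every $p<7/6$ there is a fixed dimension in which any randomized method needs $\Omega(\epsilon^{-p})$ evaluations to return $x$ with $\psi(x)\le\epsilon$ and $\|F(x)\|\le2\|F(x_0)\|$.

The method follows the flow of $F$ or $-F$, along which $\|F\|$ decreases at rate at least $\epsilon$ while $\psi>\epsilon$. A second-order step of length $H$ gains about $\epsilon H$ and has an error of about $H^3$. Keeping the error below the gain requires $H\approx\epsilon^{1/2}$, which gives the exponent $3/2$.

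Our main observation is that errors much larger than the gain are harmless if they have the right distribution. We locate the exact trajectory only up to a cell of a random grid, and draw the next iterate from a Gibbs distribution on that cell. The resulting changes in $\|F\|$ almost cancel over time, and this permits $H=\epsilon^{1/6}$.

The method is not a member of the line search class of [8], and it takes an upper bound on the problem constants as input. We work in exact arithmetic and count only evaluations of $F$. As in [8], a small value of $\psi$ does not in general imply that $\|F\|$ or $\|\nabla f\|$ is small.

### 1.2 Related Literature

The closest work is [8], and we know of no published improvement of its exponent for the measure (2) in general dimension. Since $\psi\le\|\nabla f\|$, bounds for ordinary stationarity are also relevant. Derivative-free Gauss–Newton methods have bounds of order $\epsilon^{-2}$ with factors polynomial in $n$ [4]. The order $\epsilon^{-2}$ is optimal for the stationarity problem of Gauss–Newton-type methods studied in [17].

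Stationary points of general smooth functions in fixed dimension were studied in [16,2], and recently by Ou, Paudice and Wang [13]. For $n\ge6$, the optimal randomized exponent is $2$ on $\mathbb R^n$ and $2n/(n+4)$ on a cube [13]. Both exceed $7/6$. For $n\le5$ the exponents on a cube are below $7/6$, and we make no optimality claim in small dimensions.

Several of our tools have earlier sources. Randomly shifted grids come from dithered quantization [15]. Refining an approximation until a random decision is settled is the principle of the series method [7], and randomized accuracy levels are used in [14]. Local Gibbs resampling resembles the proximal sampler [11], and the model that we use for it is that of [12]. The exponential weighting in Lemma 4 adapts the fluctuation identities of Jarzynski [9] and Crooks [6]. Our lower bound uses the idea of a hidden descending path [16] and a simulation argument in the style of [3].

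### 1.3 Contents

Section 2 gives the basic estimates and a deterministic method that serves as a first phase. Section 3 presents the randomized method and its complexity. Section 4 proves the lower bound.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $B(x,a)$ for the closed ball with center $x$ and radius $a$, and $a_+=\max\{a,0\}$. An *absolute* constant depends on no parameter, not even on $n$.

## 2 A Deterministic Algorithm Based on the Residual Flow

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. We make the following assumptions.

**A1** $F$ is continuously differentiable and $J$ is $L_J$-Lipschitz continuous on $\mathbb R^n$.

**A2** $\|J(x)\|\le M$ for all $x\in\mathcal L$.

*Remark 1* The assumptions in [8] include A1 and imply $\mathcal L\subset B(x_0,D_0)$. They therefore give A2 with $M=\|J(x_0)\|+L_JD_0$.

Define
$$r(x)=\|F(x)\|,\qquad q(x)=\frac{\langle F(x),J(x)F(x)\rangle}{\|F(x)\|},$$
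with $q(x)=0$ if $F(x)=0$. Then $\psi=\min\{r,|q|\}$. Given $\epsilon\in(0,1)$, we call $x$ an *$\epsilon$-solution* if $x\in\mathcal L$ and $|q(x)|\le\epsilon$.

Let
$$\Lambda\ge\max\{1,\|F(x_0)\|+M+L_J\}.\tag{3}$$
Replacing $(F,\epsilon)$ by $(F/\Lambda,\epsilon/\Lambda^2)$ does not change the set of $\epsilon$-solutions. In Algorithms 1–2 and Lemmas 1–5 we assume that A1–A2 hold and that this replacement has been made. Then
$$L_J\le1,\qquad\text{and}\qquad\|F\|\le1,\ \ \|J\|\le1\ \text{ on }B(x,1)\ \text{ for every }x\in\mathcal L.\tag{4}$$
The constants hidden in these lemmas are absolute.

Put $\tau=\epsilon/16$. We estimate $q$ with two evaluations by
$$\hat q(x)=\frac{\langle F(x+\tau F(x))-F(x),F(x)\rangle}{\tau\|F(x)\|},$$
with $\hat q(x)=0$ if $F(x)=0$. Let $\varphi_t$ be the flow of $\dot x=-F(x)$. Let $\Phi_m(x,t)$ be the result of $m$ midpoint steps
$$y\mapsto y-hF\left(y-\tfrac h2F(y)\right),\qquad h=t/m,$$
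started at $x$. Computing it takes $2m$ evaluations.

**Lemma 1** *Let $x\in\mathcal L$ and $t\in[0,1]$. Then $\varphi_t(x)$ and $\Phi_m(x,t)$ lie in $B(x,t)$, and the following hold.*

*(a) On $B(x,1)$, $r$ is $1$-Lipschitz, $q$ is $4$-Lipschitz, and $|\hat q-q|\le\tau$.*

*(b) $r(\varphi_t(x))=r(x)-\int_0^tq(\varphi_s(x))\,ds$. Moreover, for $0\le h\le1-t$,*
$$\|\varphi_{t+h}(x)-\varphi_t(x)+hF(\varphi_t(x))\|\le h^2/2.$$

*(c) $\|\Phi_m(x,t)-\varphi_t(x)\|\le t^3/m^2$.*

*Proof* The inclusions and the claim about $r$ follow from (4).

For a matrix $A$, the function $v\mapsto\langle v,Av\rangle/\|v\|$ is bounded in absolute value by $\|A\|\|v\|$. Its gradient has norm at most $3\|A\|$ for $v\ne0$. Hence, on $B(x,1)$,
$$|q(y)-q(y')|\le3\|F(y)-F(y')\|+\|J(y)-J(y')\|\le4\|y-y'\|.$$
Taylor's formula gives $|\hat q-q|\le\tau r^2/2$. This proves (a).

The function $g(s)=F(\varphi_s(x))$ solves the linear equation $g'=-J(\varphi_s(x))g$, so it vanishes identically or nowhere. In both cases $\|g\|'=-q(\varphi_s(x))$. Also, $g$ is $1$-Lipschitz. This proves (b).

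By (4), $g'$ is $2$-Lipschitz, so the midpoint quadrature of $g$ over an interval of length $h$ has error at most $h^3/12$. By (b), replacing the exact midpoint by its Euler approximation adds at most $h^3/8$. The local error is thus at most $h^3/4$. The one-step map has Lipschitz constant at most $1+h+h^2/2\le e^h$ on $B(x,1-h)$. The global error is therefore at most $e\,mh^3/4\le t^3/m^2$. □

Replacing $F$ by $-F$ changes the sign of $q$ and preserves $r$. It will therefore suffice to treat the case $q(x_0)>0$.

> **Algorithm 1. (Deterministic Phase)**
>
> **Step 0.** Given $x_0$ with $q(x_0)>0$ and $\Delta>0$, set $h=\sqrt\tau$ and $x:=x_0$.
>
> **Step 1.** If $r(x)\le r(x_0)-\Delta$, return $x$.
>
> **Step 2.** Compute $x^+=\Phi_1(x,h)$. If $r(x^+)\le r(x)-\tau h$ and $\hat q(x^+)\ge2\tau$, set $x:=x^+$ and go to Step 1.
>
> **Step 3.** While $\hat q(x)>15\tau$, set $x:=x-\tau F(x)$. Return $x$.

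**Lemma 2** *Algorithm 1 uses $\mathcal O(\Delta\epsilon^{-3/2}+\epsilon^{-1/2})$ evaluations. A point returned in Step 1 satisfies $q(x)>0$. A point returned in Step 3 is an $\epsilon$-solution.*

*Proof* Each accepted step keeps $x\in\mathcal L$ and $q(x)>0$. There are at most $1+\Delta/(\tau h)$ such steps.

Note that $h^3=\tau h$ and $h\le1/4$. If $q(\varphi_t(x))>8\tau$ for all $t\in[0,h]$, then Lemma 1 gives $r(x^+)\le r(x)-7\tau h$ and $\hat q(x^+)\ge6\tau$, so the step is accepted. Therefore, if Step 3 starts at $y_0$, then
$$q(\varphi_t(y_0))\le8\tau\quad\text{for some }t\in[0,h].\tag{5}$$

Let $y_0,y_1,\dots$ be the points of Step 3. Suppose that $y_i\in\mathcal L$ and $\hat q(y_i)>15\tau$. Then $q>10\tau$ on $B(y_i,\tau)$. Hence $q(y_{i+1})>0$ and, by Lemma 1(b),
$$r(y_{i+1})\le r(y_i)-10\tau^2+\tau^2/2.$$
By induction, a returned point lies in $\mathcal L$ and satisfies $0<q\le16\tau=\epsilon$.

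Finally, suppose that the loop reaches $i=\lfloor t/\tau\rfloor$, with $t$ from (5). Accumulating the local errors in Lemma 1(b) gives
$$\|y_i-\varphi_{i\tau}(y_0)\|\le\tfrac\tau2\left((1+\tau)^i-1\right)\le\tfrac\tau2.$$
Thus $\|y_i-\varphi_t(y_0)\|\le3\tau/2$ and $\hat q(y_i)\le8\tau+6\tau+\tau$. So the loop stops within $h/\tau=4\epsilon^{-1/2}$ steps. □

## 3 A Randomized Non-Monotone Algorithm

Set
$$H=\epsilon^{1/6},\qquad T=\frac{\epsilon}{4n},\qquad\sigma=\frac{\sqrt\epsilon}{2n},\qquad N=\left\lceil\frac4{\epsilon H}\right\rceil.$$
A cube of side $\sigma$ has diameter $\sqrt T\le H^3$. We use the next algorithm only when $n\le\epsilon^{-1/3}$ and $\epsilon\le\epsilon_0$. Here $\epsilon_0$ is an absolute constant chosen so that, in this range,
$$H\le\tfrac12,\qquad\sqrt T+\frac\epsilon4\log\frac{2N}\sigma+T\log(4N)\le H^2.\tag{6}$$
Such a constant exists because the sum in (6) is at most $\epsilon^{1/2}+\mathcal O(\epsilon|\log\epsilon|)$, while $H^2=\epsilon^{1/3}$.

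> **Algorithm 2. (Residual Flow with Gibbs Resampling)**
>
> **Step 0.** Given $w_0$ with $q(w_0)>0$ and $r(w_0)\le r(x_0)-25H^2$, set $k:=0$.
>
> **Step 1.** Draw $t\in[0,H]$ and $U\in(0,1)$ uniformly. Compute $p=\Phi_m(w_k,t)$ with $m=\lceil U^{-1/2}\rceil$. If $\hat q(p)\le15\tau$, go to Step 4.
>
> **Step 2.** Shift the partition of $\mathbb R^n$ into half-open cubes of side $\sigma$ by a uniform vector in $[0,\sigma)^n$. Find the cell $Q$ containing $z_k=\varphi_H(w_k)$. Draw $w_{k+1}$ from the density on $Q$ proportional to $e^{-r/T}$.
>
> **Step 3.** If $\hat q(w_{k+1})\le15\tau$, set $p:=w_{k+1}$ and go to Step 4. Otherwise, if $r(w_{k+1})>r(x_0)-4H^2$ or $k+1=N$, stop and report failure. Otherwise, set $k:=k+1$ and go to Step 1.
>
> **Step 4.** Traverse the segment from $w_k$ to $p$, endpoints included, in $\lceil2H/\tau\rceil$ equal steps. Return the first point with $\hat q\le15\tau$.

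All draws use fresh randomness. At the start of every iteration,
$$q(w_k)>0,\qquad r(w_k)\le r(x_0)-4H^2.\tag{7}$$
In particular, Lemma 1 applies at $w_k$. The point $z_k$ is never computed. The next lemma shows that Step 2 can nevertheless be carried out exactly.

**Lemma 3** *Step 2 can be implemented exactly so that a run of Algorithm 2 uses $\mathcal O(n\epsilon^{-7/6})$ evaluations in expectation. Any point returned in Step 4 is an $\epsilon$-solution.*

*Proof* We condition on the history before iteration $k$. Steps 1 and 3 have expected cost $\mathcal O(1)$, since $\mathbb E\lceil U^{-1/2}\rceil\le3$.

*Finding the cell.* Compute $\Phi_m(w_k,H)$ for $m=1,2,4,\dots$ until the ball $B(\Phi_m(w_k,H),H^3/m^2)$ lies in a single cell. By Lemma 1(c), that cell is $Q$. The test at level $m$ can fail only if $z_k$ is within $2H^3/m^2$ of a grid hyperplane. This event has probability at most
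$$\frac{4nH^3}{\sigma m^2}=\frac{8n^2}{m^2}.$$
The expected cost is therefore at most
$$2+\sum_{m=1,2,4,\dots}4m\min\{1,8n^2/m^2\}=\mathcal O(n).$$

*Sampling in the cell.* Let $c$ be the center of $Q$, and let $A$ be the forward difference approximation of $J(c)$ with increment $\sigma$. It costs $n+1$ evaluations and satisfies $\|A-J(c)\|\le\sqrt n\,\sigma/2=\sqrt T/2$. Put $\ell(w)=\|F(c)+A(w-c)\|$. Since $\|w-c\|\le\sqrt T/2$ on $Q$, we have
$$|r-\ell|\le T/8+T/4\le T\quad\text{on }Q.$$
Propose $w$ from the density on $Q$ proportional to $e^{-\ell/T}$, which requires no evaluation. Accept it with probability
$$\exp\left(\frac{\ell(w)-r(w)}T-1\right)\in[e^{-2},1],$$
and otherwise repeat. The accepted point has the required law, and the expected number of trials is at most $e^2$.

There are at most $N$ iterations, and Step 4 costs $\mathcal O(H/\tau)$. This proves the bound on the cost.

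*Correctness.* In Step 4 we have $\|p-\varphi_t(w_k)\|\le H^3$ for some $t\in[0,H]$. So $\|p-w_k\|\le2H$, and consecutive points on the segment are at most $\tau$ apart. Since $p$ passes the test, some point $v=w_k+\lambda(p-w_k)$ is returned. Either $v=w_k$, or its predecessor has $q>14\tau$. In both cases $0<q(v)\le\epsilon$.

By Lemma 1(b), $\|v-\varphi_{\lambda t}(w_k)\|\le H^3+H^2\le2H^2$. Moreover, $q(\varphi_s(w_k))\ge-4s$, so $r(\varphi_{\lambda t}(w_k))\le r(w_k)+2H^2$. Now (7) gives $r(v)\le r(x_0)$. □

The total change of $r$ caused by resampling is
$$S_k=\sum_{i=0}^{k-1}\big(r(w_{i+1})-r(z_i)\big).$$
Lipschitz continuity bounds each term only by $\sqrt T$. The following lemma gives the much stronger bound on which the method rests.

**Lemma 4** *With probability at least $3/4$, every $k\ge1$ for which $w_k$ is generated satisfies*
$$S_k\le\frac{\epsilon Hk}4+H^2.\tag{8}$$

*Proof* Define measures on $\mathbb R^n$ by
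$$\nu_k(E)=\mathbb E\left[e^{S_k/T}\,\mathbf 1\{w_k\text{ is generated and }w_k\in E\}\right].$$
We claim that $\nu_k$ has a density bounded by
$$c_k=\sigma^{-n}\exp\left(T^{-1/2}+nH(k-1)\right).$$

For a fixed grid, let $Q(z)$ be the cell containing $z$, and let $Z(Q)=\int_Qe^{-r/T}$. The density of the move from $z$ to $w$, multiplied by the weight $e^{(r(w)-r(z))/T}$, equals
$$\pi(z,w)=\mathbf 1\{Q(z)=Q(w)\}\,\frac{e^{-r(z)/T}}{Z(Q(w))}.$$
In particular,
$$\int\pi(z,w)\,dz=1\quad\text{for every }w.\tag{9}$$
Since $r\le r(z_0)+\sqrt T$ on $Q(z_0)$, we have $\pi(z_0,w)\le c_1$. This proves the claim for $k=1$.

Assume the claim for $k$, and restrict the expectation defining $\nu_k$ to the event that iteration $k$ reaches Step 2. The restricted measure is concentrated on $\mathcal L$ and has density at most $c_k$. The map $\varphi_H$ is injective and $C^1$ near $\mathcal L$. By Liouville's formula and (4),
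$$\det D\varphi_H(w)=\exp\left(-\int_0^H\operatorname{tr}J(\varphi_s(w))\,ds\right)\ge e^{-nH},\qquad w\in\mathcal L.$$
Hence the image of the restricted measure under $\varphi_H$ has a density $g\le e^{nH}c_k=c_{k+1}$. The new grid is independent of the past. So the density of $\nu_{k+1}$ at $w$ is the average over grids of $\int g(z)\pi(z,w)\,dz$. By (9), it is at most $c_{k+1}$, and the claim follows.

Each iteration moves the iterate by at most $2H\le1$, so all iterates lie in a fixed cube of side $2N$. Thus $\nu_k(\mathbb R^n)\le(2N)^nc_k$. We now use Markov's inequality, the identity $nT=\epsilon/4$, and (6). The probability that $w_k$ is generated and (8) fails is at most
$$\left(\frac{2N}\sigma\right)^n\exp\left(\frac{\sqrt T-H^2}T\right)\le\frac1{4N}.$$
A union bound over $k\le N$ completes the proof. □

Between two iterates, the exact trajectory may pass unobserved through a region where $q$ is small or negative. Step 1 limits the resulting loss. Let
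$$d_k=\int_0^H\left(\frac\epsilon2-q(\varphi_t(w_k))\right)_+dt$$
if iteration $k$ is started, and let $d_k=0$ otherwise.

**Lemma 5** *With probability at least $3/4$, $\sum_kd_k\le20H^2$.*

*Proof* Condition on the history before iteration $k$ and on $t$. Suppose that $a=\epsilon/2-q(\varphi_t(w_k))$ is positive. By (7), $a\le\epsilon/2+4H\le5H$. The point $p$ in Step 1 satisfies $\|p-\varphi_t(w_k)\|\le H^3U$, so
$$\hat q(p)\le9\tau-a+4H^3U.$$
Therefore the test in Step 1 succeeds whenever $U\le a/(5H)$.

Averaging over $t$, the conditional probability of passing from Step 1 to Step 4 at iteration $k$ is at least $d_k/(5H^2)$. This passage occurs at most once in a run. Hence $\mathbb E\sum_kd_k\le5H^2$, and Markov's inequality gives the result. □

We can now state the complete method for the original, unscaled problem.

> **Algorithm 3. (Complete Method)**
>
> **Step 0.** Given $x_0$, $\epsilon\in(0,1)$ and $\Lambda$ satisfying (3), replace $(F,\epsilon)$ by $(F/\Lambda,\epsilon/\Lambda^2)$. If $|\hat q(x_0)|\le15\tau$, return $x_0$. Otherwise, if $\hat q(x_0)<0$, replace $F$ by $-F$.
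>
> **Step 1.** If $\epsilon>\epsilon_0$ or $n>\epsilon^{-1/3}$, return the output of Algorithm 1 with $\Delta=2$.
>
> **Step 2.** Run Algorithm 1 with $\Delta=25H^2$. If it ends in its Step 3, return its output. Otherwise, call its output $w_0$.
>
> **Step 3.** Perform independent runs of Algorithm 2 from $w_0$ until one returns a point. Return that point.

**Theorem 1** *Suppose that A1–A2 hold, that $\Lambda$ satisfies (3), and that $\epsilon\in(0,1)$. Algorithm 3 terminates with probability one, and its output satisfies $\psi(x)\le\epsilon$ and $f(x)\le f(x_0)$. Its expected number of evaluations of $F$ is at most*
$$C\min\left\{n\left(\frac{\Lambda^2}\epsilon\right)^{7/6},\ \left(\frac{\Lambda^2}\epsilon\right)^{3/2}\right\},$$
*where $C$ is an absolute constant.*

*Proof* We work with the scaled problem. By Lemma 1(a), Step 0 either returns an $\epsilon$-solution or ensures $q(x_0)>0$.

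**Case I:** $\epsilon>\epsilon_0$ or $n>\epsilon^{-1/3}$.

Since $r(x_0)\le1$, Algorithm 1 with $\Delta=2$ cannot end in its Step 1. By Lemma 2, it returns an $\epsilon$-solution after $\mathcal O(\epsilon^{-3/2})$ evaluations. In this case $\epsilon^{-3/2}=\mathcal O(n\epsilon^{-7/6})$.

**Case II:** $\epsilon\le\epsilon_0$ and $n\le\epsilon^{-1/3}$.

By Lemma 2, Step 2 costs $\mathcal O(H^2\epsilon^{-3/2})=\mathcal O(\epsilon^{-7/6})$. It gives either an $\epsilon$-solution or a valid input for Algorithm 2.

In a run of Algorithm 2, the events in Lemmas 4 and 5 hold together with probability at least $1/2$. On their intersection, Lemma 1(b) shows that every generated iterate satisfies
$$
\begin{aligned}
r(w_k)&=r(w_0)+S_k-\sum_{i<k}\int_0^Hq(\varphi_t(w_i))\,dt\\
&\le r(x_0)-25H^2+\left(\frac{\epsilon Hk}4+H^2\right)-\frac{\epsilon Hk}2+20H^2\\
&=r(x_0)-4H^2-\frac{\epsilon Hk}4.
\end{aligned}
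$$
This excludes the first cause of failure in Step 3 of Algorithm 2. It also excludes the second, because the last expression is negative for $k=N$.

Hence each run returns a point with probability at least $1/2$. By Lemma 3, that point is an $\epsilon$-solution, and the expected total cost of the runs is $\mathcal O(n\epsilon^{-7/6})$. In this case $n\epsilon^{-7/6}\le\epsilon^{-3/2}$. □

## 4 A Lower Complexity Bound

Let $\mathcal F_n$ be the class of smooth mappings $F:\mathbb R^n\to\mathbb R^n$, with starting point $x_0=0$, such that $\|F\|\le1$ and $\|J\|\le1$ everywhere, $L_J\le1$, and
$$\{x:\|F(x)\|\le2\|F(0)\|\}\subset B(0,1).$$
Theorem 1 applies to this class with $\Lambda=3$. The bounded level set assumption of [8] also holds, with $D_0\le1$, when the total allowance for nonmonotonicity is at most $3f(x_0)$.

A method may evaluate both $F$ and $J$ at arbitrary points. We say that it *succeeds at accuracy $\epsilon$* if it returns $x$ with
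$$\psi(x)\le\epsilon\qquad\text{and}\qquad\|F(x)\|\le2\|F(0)\|.\tag{10}$$

The hard instances consist of about $K^6$ stages. In stage $j$, the flow gathers a variable $y$ into a well of depth about $K^{-6}$. It shrinks the well to radius $K^{-3}$, moves it by $K$ small random displacements, and magnifies the result. The key that gives access to stage $j+1$ is shown only near the final position of the well. Each evaluation reveals at most one displacement of the current stage.

The notation introduced below is local to this section.

**Parameters.** Let $K$ be a sufficiently large even integer. Let the integer $d\ge1$ and the number $R$ satisfy
$$R\ge\max\{d,\log K\},\qquad(R/3)^d\ge K^{14}.\tag{11}$$
Fix a smooth nondecreasing function $\alpha$ with $\alpha=0$ on $(-\infty,\frac13]$, $\alpha=1$ on $[\frac23,\infty)$, and $\alpha(t)+\alpha(1-t)=1$. Put
$$b(v)=1-\alpha(\|v\|),\qquad\chi_j(s)=b(s-j),\qquad\lambda_j(s)=1-\alpha\left(|s-j|-\tfrac13\right).$$
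The functions $\chi_j$, $j\in\mathbb Z$, sum to one. We have $\lambda_j=1$ for $|s-j|\le\frac23$, hence on the support of $\chi_j$, and $\lambda_j=0$ for $|s-j|\ge1$. Set
$$S=12R^2,\qquad C_0=4+18\max\alpha',\qquad N=\lfloor K^6/C_0\rfloor.$$

**Random data.** Let the keys $p_1,\dots,p_N$ and the displacements $\xi_{j,i}$, for $0\le j<N$ and $1\le i\le K$, be independent $\mathcal N(0,R^2I_d)$ vectors. Put $p_{-1}=p_0=0$. Let $\mathcal G$ be the event that

* all these vectors have norm at most $R^2$;
* all partial sums $\sum_{i\le l}\xi_{j,i}$ have norm at most $R^2\sqrt K$;
* the mutual distances of $p_0,\dots,p_N$ exceed $2$.

A Gaussian vector with covariance $vI_d$, where $v\ge R^2/2$, lies in a given ball of radius $2$ with probability at most
$$4^d(\pi R^2)^{-d/2}\le(3/R)^d\le K^{-14}.\tag{12}$$
A standard Gaussian vector has norm above $R$ with probability at most $2^{d/2}e^{-R^2/4}\le e^{-(\log K)^2/8}$. A union bound gives $\mathbb P(\mathcal G)\ge1/2$ for large $K$.

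**One stage.** The variables are a clock $\theta\in\mathbb R/27\mathbb Z$, represented in $[0,27)$, together with $s\in\mathbb R$, $y\in\mathbb R^d$, $z=(z^0,z^1,z^2)\in\mathbb R^{3d}$ and $\eta\in\mathbb R^3$. Block superscripts are read modulo $3$.

For $0\le j<N$, let $\kappa_j\in\mathbb R^{3d}$ have blocks $\kappa_j^i=p_i$ for $i=j-1,j,j+1$. The *local time* of stage $j$ is $t=\theta-9(j\bmod3)$. Define
$$\rho(t)=K^{-3\alpha(t-3)+\frac52\alpha(t-5)},\qquad\gamma_j(t)=\sum_{i=1}^K\alpha\big(K(t-4)-i+1\big)\,\xi_{j,i},$$
$$u_j=\frac y{\rho(t)}-\gamma_j(t),\qquad a_j=\frac1{\sqrt K}\sum_{i=1}^K\xi_{j,i},\qquad g_j=\alpha'(t-7)\,b\left(\frac{y-a_j}2\right).$$
The vector field $X_j$ of stage $j$ is given by
$$
\begin{aligned}
\dot y&=-36S^2\alpha'(t-1)\,y+b(2y/S)\left(\frac{\rho'(t)}{\rho(t)}\,y+\rho(t)\gamma_j'(t)\right),\\
\dot z&=-36S^2g_j\,(z-\kappa_j),\\
\dot s&=g_j\,b\big(2(z-\kappa_j)\big).
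\end{aligned}
$$
Its potential is
$$\Psi_j=G(t,y)+2b(u_j)\big[G(t-6,z-\kappa_j)-\alpha(t-1)\big],$$
where
$$G(t,v)=-\alpha(t)\left(1-\frac{\|v\|^2}{S^2}\right)+2\alpha(t-1)-\alpha(t-2)\frac{\|v\|^2}{S^2}.$$
We have $G=0$ for $t\le\frac13$ and $G=1$ for $t\ge\frac83$. Thus $\Psi_j=0$ for $t\le\frac13$ and $\Psi_j=1$ for $t\ge\frac{26}3$, and $X_j$ vanishes in both ranges. Consequently, $X_j$ and $\Psi_j-\theta/27$ are smooth periodic functions of $\theta$.

**All stages.** Define
$$W=\sum_{j=0}^N\lambda_j(s)\,\alpha(\|z^j-p_j\|)+\alpha(-2s)+\alpha(2(s-N))+\alpha\left(\tfrac{\|y\|}S\right)+\alpha\left(\tfrac{\|z\|}S\right)+\alpha(\|\eta\|),$$
$$P=3-\frac sN+K^{-6}\sum_{j=0}^{N-1}\chi_j(s)\left(\Psi_j-\frac\theta{27}\right)+27W,$$
$$X=\sum_{j=0}^{N-1}\lambda_j(s)\,b\left(\frac{z^j-p_j}2\right)X_j.$$
If $W<1$, then $-\frac13<s<N+\frac13$, $\|y\|,\|z\|<2S/3$, $\|\eta\|<\frac23$, and
$$\|z^j-p_j\|<\tfrac23\quad\text{whenever }0\le j\le N\text{ and }|s-j|\le\tfrac23.\tag{13}$$
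On $\mathcal G$ we have $\|\kappa_j\|\le S/3$. In that case $W<1$ also gives $\|z-\kappa_j\|\le S$ and $|\Psi_j-\theta/27|\le9$.

**Lemma 6** *On $\mathcal G$, at every point with $W<1$ and $s\le N-\frac23$, the derivative of $P$ along $\partial_\theta+X$ is at most $-K^{-6}/27$.*

*Proof* Dots denote derivatives along $\partial_\theta+X$. Call stage $j$ *active* if $|s-j|<1$ and its local time lies in $(0,9)$. Two active indices would be congruent modulo $3$, so at most one stage is active. Only that stage contributes to $X$. Note that $\dot s\ge0$.

We first show that $\dot W\le0$. This is clear if no stage is active, so let $j$ be active. Only the indices $j-1,j,j+1$ can contribute to the sum in $W$, and $\dot z$ moves each corresponding block toward its key. If $\dot s\ne0$, then $\|z-\kappa_j\|<\frac13$, and all three factors $\alpha(\|z^i-p_i\|)$ vanish. So this sum does not increase.

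The term $\alpha(-2s)$ is nonincreasing, $\alpha(2(s-N))$ vanishes nearby, and $\eta$ is constant. If $\|y\|>S/3$, then $b(2y/S)=0$ and $\langle y,\dot y\rangle\le0$. If $\|z\|>S/3$, then $\langle z,z-\kappa_j\rangle\ge0$. Hence $\dot W\le0$.

Next we show that
$$\dot\Psi_j\le4\dot s\quad\text{whenever }\chi_j(s)\ne0.\tag{14}$$
If $j$ is not active, then $\Psi_j$ is locally constant. If it is active, then $X=X_j$ by (13). Direct differentiation shows that, for $\|v\|\le S$ and $\dot v=-36S^2\alpha'(t-1)v$,
$$\frac d{dt}G(t,v)\le\alpha'(t-1)\left(2-72\|v\|^2\right).\tag{15}$$

**Case I:** $t\le3$.

Here $\Psi_j=G(t,y)-2\alpha(t-1)b(y)$, and $b(y)$ does not decrease along the motion. By (15),
$$\dot\Psi_j\le\alpha'(t-1)\left(2-2b(y)-72\|y\|^2\right)\le0,$$
because $b(y)=1$ for $\|y\|\le\frac13$.

**Case II:** $3\le t\le6$.

Here $\Psi_j=1-2b(u_j)$. We have $\gamma_j=0$ for $t\le4$, and $\rho\le K^{-1/2}$ for $t\ge4$. Moreover, $\gamma_j$ is a convex combination of two consecutive partial sums. On the support of $b(u_j)$ it follows that
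$$\|y\|\le\rho(\|\gamma_j\|+1)\le R^2+1\le S/6.$$
There $b(2y/S)=1$, and so $\dot u_j=0$. Thus $\dot\Psi_j=0$.

**Case III:** $t\ge6$.

Here $u_j=\sqrt K(y-a_j)$ is constant along the motion, and
$$\Psi_j=1+2b(u_j)\big[G(t-6,z-\kappa_j)-1\big].$$
If $b(u_j)=0$, then $\dot\Psi_j=0$. Otherwise $g_j=\alpha'(t-7)$, and (15) gives
$$\dot\Psi_j\le2b(u_j)\,g_j\left(2-72\|z-\kappa_j\|^2\right).$$
This is nonpositive if $\|z-\kappa_j\|\ge\frac16$. In the remaining case $\dot s=g_j$, so it is at most $4\dot s$. This proves (14).

Finally, $\sum_{j=0}^{N-1}\chi_j(s)=1$ for $-\frac13<s\le N-\frac23$, and at most two derivatives $\chi_j'(s)$ are nonzero. Therefore
$$\dot P\le-\frac{K^{-6}}{27}+\dot s\left(-\frac1N+C_0K^{-6}\right)\le-\frac{K^{-6}}{27}.\qquad\square$$

**The mapping.** Let $n=4d+5$, and write $x=(\zeta_1,\zeta_2,\omega,y,z)\in\mathbb C^2\times\mathbb R\times\mathbb R^{4d}$. Use the coordinates
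$$\zeta_1=|\zeta_1|e^{2\pi\mathrm i\theta/27},\qquad\zeta_2=|\zeta_2|e^{2\pi\mathrm is/3},\qquad\eta=(|\zeta_1|-2,\ |\zeta_2|-2,\ \omega).$$
A point $x$ determines $s$ only modulo $3$, and we call each choice of $s$ a *lift*. Set
$$r=10+\sum_{\text{lifts}}b(W)(P-10),$$
$$V=\lambda_2(|\zeta_1|)\,\partial_\theta+\big(1-\lambda_2(|\zeta_1|)\big)\,\partial_\omega+\sum_{\text{lifts}}b(W)X,\qquad\bar F=-\,r\,\frac V{\|V\|}.$$
The sums are finite and vanish near $\{\zeta_1\zeta_2=0\}$. The three parts of $V$ are mutually orthogonal, and the first two keep $\|V\|$ above a positive absolute constant. Hence $\bar F$ is smooth for all values of the random data. Let $\bar x$ be the point at which $\theta,s,\eta,y,z$ all vanish.

**Lemma 7** *There are absolute constants $C_1,C_2$ such that, on $\mathcal G$ and with $\Gamma=R^{C_1}$, the mapping $F(x)=\Gamma^{-3}\bar F(\bar x+\Gamma x)$ belongs to $\mathcal F_n$. If $x$ satisfies (10) with $\epsilon=K^{-6}R^{-C_2}$, then $\|z^N-p_N\|<\frac23$ at the point $\bar x+\Gamma x$.*

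*Proof* Each point has at most one lift with $W<1$. Indeed, by (13), two such lifts would put the same block of $z$ within $\frac23$ of two different keys among $p_0,\dots,p_N$.

Where $W<1$ we have $1\le P-27W\le4$. It follows that $r\ge1$ everywhere, and that $r\ge10$ unless some lift has $W<\frac13$. Since $r(\bar x)=3$, every point of the level set $\{r\le2r(\bar x)\}$ has such a lift. This level set therefore has diameter $\mathcal O(R^2)$. Near each of its points, $r=P$ and $V=\partial_\theta+X$.

We next bound derivatives on $\{W<1\}$. The radial cutoffs and the polar coordinates have absolute bounds on their derivatives of orders one and two. The terms that involve large powers of $K$ or $\log K$ are bounded as follows.

* The function $\rho'/\rho$ and its first two derivatives are $\mathcal O(\log K)=\mathcal O(R)$.
* Where $\gamma_j'\ne0$ we have $\rho=K^{-3}$, and only one displacement contributes to $\gamma_j'$. So $\rho\gamma_j'$ and its first two derivatives are $\mathcal O(R^2)$.
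* The first and second derivatives of $u_j$ are at most $K^3R^{\mathcal O(1)}$. So $K^{-6}b(u_j)$ and its first two derivatives are at most $R^{\mathcal O(1)}$.

Near any point, at most three indices contribute to each sum over $j$. Thus, for an absolute $C_1$, the number $\Gamma$ bounds $\|V\|$, $\|\bar F\|$, $\|D\bar F\|$ and $\|D^2\bar F\|$ on $\mathbb R^n$, as well as the diameter of the level set. This gives $F\in\mathcal F_n$.

Consider a point of the level set whose lift has $s\le N-\frac23$. By Lemma 6, the function $q$ associated with $\bar F$ satisfies
$$q=-\,r\,\frac{\langle\nabla r,V\rangle}{\|V\|}\ge\frac{K^{-6}}{27\Gamma}.$$
Passing to $F$ multiplies $q$ by $\Gamma^{-5}$, and $\|F\|\ge\Gamma^{-3}$. So $\psi>K^{-6}R^{-C_2}$ at the corresponding point, for a suitable absolute $C_2$. Hence (10) forces $s>N-\frac23$, and (13) gives the conclusion. □

**Theorem 2** *There are absolute constants $c,C_2,K_0>0$ with the following property. Let $K\ge K_0$ be even, let $d$ and $R$ satisfy (11), and let $n=4d+5$. For every randomized method that evaluates $(F,J)$ at no more than $cK^7$ points, there is $F\in\mathcal F_n$ on which it succeeds at accuracy $K^{-6}R^{-C_2}$ with probability at most $1/2$.*

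*Proof* Fix the random seed of the method, and count its output as a last query. Choose $c$ so that there are at most $NK/2$ queries. Since $\bar x$ and $\Gamma$ do not depend on the data, we may regard them as queries to $\bar F$. Divide them into consecutive groups $j=0,\dots,N-1$ of at most $K/2$ queries each.

At the start of group $j$, reveal $p_0,\dots,p_j$ and all displacements of the stages before $j$. If, at a query of group $j$, the local time $t$ of stage $j$ lies in $[4+\frac{i-1}K,4+\frac iK)$, also reveal $\xi_{j,i}$. Call the query *exceptional* if one of the following holds:

1. some block of $z$ is within distance $2$ of a key $p_l$ with $l>j$;
2. $\|y-a_j\|\le2$;
3. an unrevealed displacement has a nonzero coefficient in $\gamma_j(t)$, and $\|u_j\|\le2$.

Note that the coefficient of each unrevealed displacement is constant near $t$, and equals $0$ or $1$.

Near a query that is not exceptional, the following modifications leave $\bar F$ unchanged.

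* For all $l>j$, replace $\alpha(\|z^l-p_l\|)$ by $1$, and omit stage $l$ from $P$ and $X$. This is valid because $b((z^l-p_l)/2)=0$, and because $\chi_l(s)\ne0$ forces $W\ge1$.
* Replace $g_j$ by $0$.
* If an unrevealed displacement has a nonzero coefficient in $\gamma_j(t)$, replace $b(u_j)$ by $0$.

Near any query, the modified mapping depends only on revealed data. Indeed, $\gamma_j'$ involves at most the displacement assigned to the current time $t$. The vector $\kappa_j$ occurs only with the factor $g_j$, or with the factor $b(u_j)$ at times $t>6$. At those times all displacements of stage $j$ enter $\gamma_j$, so both factors have been removed.

Consider the simulated run in which every query is answered by its modified mapping. In this run, each query and each choice of a vector to reveal depends only on values revealed earlier. Conditionally on the revealed values, the remaining vectors are therefore independent and have their original laws.

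Throughout group $j$, at least $K/2$ displacements of stage $j$ remain unrevealed. By (12), each query is exceptional with probability at most $(3N+2)K^{-14}$. So some query is exceptional with probability at most
$$\frac{NK}2\,(3N+2)\,K^{-14}\le\frac3K.$$

If no query is exceptional, the true and simulated runs coincide, and the output has $\|z^N-p_N\|>2$. On $\mathcal G$, Lemma 7 then shows that the method does not succeed. Since $\mathbb P(\mathcal G)\ge1/2$, the probability of success conditional on $\mathcal G$ is at most $6/K$. This holds for every seed. Averaging over the seed gives an instance in $\mathcal G$ with success probability at most $6/K\le1/2$. □

**Corollary 1** *Consider randomized methods that achieve (10) with probability one on every $F\in\mathcal F_n$, and their worst-case expected number of evaluations.*

*(a) For every $p<7/6$ there is a fixed $n$ for which this number is $\Omega(\epsilon^{-p})$.*

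*(b) For all small $\epsilon$ there is $n=\Theta(|\log\epsilon|)$ for which this number is at least $\epsilon^{-7/6}|\log\epsilon|^{-C}$, where $C$ is absolute. In that dimension, Algorithm 3 uses $\mathcal O(\epsilon^{-7/6}|\log\epsilon|)$ evaluations in expectation.*

*Proof* Suppose that such a method has expected cost at most $cK^7/3$. Stopped after $cK^7$ evaluations, it still succeeds with probability at least $2/3$. By Theorem 2, the worst-case expected cost therefore exceeds $cK^7/3$ whenever $\epsilon\le K^{-6}R^{-C_2}$. In each part, take the largest even $K$ satisfying this inequality.

For (a), fix $d$ and put $R=3K^{14/d}$. Then (11) holds for large $K$. The resulting exponent is $7/(6+14C_2/d)$, which exceeds $p$ when $d$ is large enough.

For (b), put $d=R=\lceil\log K\rceil$. Again (11) holds for large $K$, and the lower bound follows. The upper bound is Theorem 1. □

## 5 Conclusion

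For mappings whose Jacobian is Lipschitz continuous and bounded on the initial level set, with known bounds, we obtained $\psi(x)\le\epsilon$ and $f(x)\le f(x_0)$ in $\mathcal O(\min\{n\epsilon^{-7/6},\epsilon^{-3/2}\})$ expected evaluations. This improves the order $\mathcal O(|\log\epsilon|\epsilon^{-2})$ of [8] in every dimension. When the output must satisfy $\|F(x)\|\le2\|F(x_0)\|$, no bound of the form $C(n)\epsilon^{-p}$ with $p<7/6$ can hold for all $n$, whatever the function $C(n)$.

The lower bound does not cover outputs outside that level set. Our results also leave open the exact exponent in each individual dimension and the optimal joint dependence on $n$ and $\epsilon$.
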